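# HYBRID METROPOLIS-HASTINGS CHAINS WITH FINITE CONVERGENCE TIME

Claude

*Autonomous unpublished manuscript*

We construct finite products of local Metropolis-Hastings matrices, all reversible for the same target $\pi$, such that every row of the product is exactly $\pi$. For a spin system on $n$ sites with bounded degree, bounded weights and exponential decay of total influence, $O(n)$ single-site factors suffice. Hard constraints are allowed for large $n$, under extension and connectivity conditions. The order $n$ is optimal, whereas Glauber dynamics needs order $n\log n$ steps even for a constant error. The result covers the lattice Ising model at every temperature above the critical one, and the hard-core model below the tree uniqueness threshold. On graphs of polynomial growth, each factor can be simulated in constant expected time. An exact product also exists for every positive target on $\{0,1,\ldots,h\}^n$ or $\mathbb S_n$. Its length is polynomial in $n$, $h$, the largest ratio of neighbouring probabilities, and the relaxation times of the conditional distributions.

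*AMS 2020 Subject Classification:* 60J10, 60J22, 65C05, 82B20.

*Key words:* $G$ method, hybrid Metropolis-Hastings chain, finite convergence time, exact sampling, spin system, coupling independence.

## 1. THE $G$ METHOD WITH REVERSIBLE FACTORS

Păun [16] proposed multiplying Metropolis-Hastings matrices along nested partitions of the state space, each matrix having its own proposal. His product samples the uniform distribution exactly, and for other targets he obtains a geometric error bound. He ends with the belief that homogeneous chains are too restrictive a setting for fast algorithms of this type. We allow other proposals and several factors per partition. For bounded-degree spin systems with decay of influence, we then reach the target *exactly* in asymptotically fewer steps than the usual chain needs to approximate it (Theorem 2.3). For these systems the usual chain needs order $n\log n$ steps (see [8] and [11]).

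The exact constructions known to us are of three kinds.

1) Some use the algebraic form of the target, such as the uniform distribution ([3], [16], [18]) or the Mallows model for the Cayley metric ([17]).

2) Some use factors which need not preserve $\pi$ ([12], [15, Theorem D], or sampling the coordinates one after another).

3) Perfect samplers ([2], [10], [13], [19]) run for a random time, in the best cases linear in expectation. They do not give a product of a fixed number of $\pi$-reversible local matrices.

Let $\Gamma$ be a connected graph on a finite set $S$, and let $\pi$ be a positive probability distribution on $S$. Let $d\ge2$ bound the degrees, and let $g\ge1$ bound $\pi_x/\pi_y$ for adjacent $x,y$. Write $e'\pi$ for the matrix whose rows all equal $\pi$.

*Definition* 1.1. A *step* is a stochastic matrix $P$ such that $\pi_xP_{xy}=\pi_yP_{yx}$ for all $x,y$, and $P_{xy}=0$ for distinct nonadjacent $x,y$. We denote by $T(\pi)$ the least number of steps whose product is $e'\pi$.

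The steps are exactly the Metropolis-Hastings matrices whose proposals move along $\Gamma$, because a step used as a proposal is always accepted. As in [16], proposals need not be irreducible. A step is specified by its *conductances* $c_{xy}=\pi_xP_{xy}$. These are arbitrary nonnegative edge weights with $\sum_yc_{xy}\le\pi_x$.

A step acts on functions by $f\mapsto Pf$. It preserves the mean $\pi(f)$ and does not increase $\|f\|_\infty$. A mixture of steps is a step. Steps on disjoint subsets of $S$, extended by the identity, together form one step.

*Definition* 1.2. A *flow* is an antisymmetric function $J$ on the oriented edges. It *produces* $\varphi$ if $\sum_yJ_{xy}=\pi_x\varphi(x)$ for all $x$. Its *load at* $x$ is $\sum_y|J_{xy}|/\pi_x$, and its *load* is the maximum over $x$.

When we pass to a conditional distribution, we rescale flows together with the weights. Neither $\varphi$ nor the load changes.

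Suppose that $J$ produces $\varphi$ and that each nonzero $J_{xy}$ has the sign of $f(x)-f(y)$. On the support of $J$, set
$$c_{xy}=\frac{J_{xy}}{f(x)-f(y)}.\tag{1.1}$$
If $\sum_yc_{xy}\le\pi_x$ for all $x$, these conductances define a step which replaces $f$ by $f-\varphi$.

For partitions $\Delta,\Delta'$ of $S$, a stochastic matrix lies in $G_{\Delta,\Delta'}$ if it maps functions constant on the classes of $\Delta'$ to functions constant on the classes of $\Delta$. Let $\Delta_1=(S)$, let $\Delta_{t+1}$ consist of singletons, and let $B_l\in G_{\Delta_l,\Delta_{l+1}}$ be products of steps. The $G$ method ([16, Theorem 1.6]) gives
$$B_1B_2\cdots B_t=e'\pi.\tag{1.2}$$
Indeed, the product makes every function constant and preserves its mean. So it is enough to flatten a few known functions on each class. Our first theorem flattens one.

For a connected set $Y\subseteq S$, let $M_Y$ be the lazy Metropolis step with conductances $\min(\pi_x,\pi_y)/(2d)$ on the edges inside $Y$. Its relaxation time on $Y$ is
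$$\tau(Y)=2d\sup_f\frac{\min_c\sum_{x\in Y}\pi_x(f(x)-c)^2}{\mathcal E_Y(f)},\qquad \mathcal E_Y(f)=\sum_{\text{edges }xy\text{ in }Y}\min(\pi_x,\pi_y)(f(x)-f(y))^2.$$
The supremum is over nonconstant $f$, and $\tau(Y)=1$ for a singleton. The spectral theorem gives
$$|M_Y^mf-\pi(f\mid Y)|\le(\min_x\pi_x)^{-1/2}\exp(-m/\tau(Y))\,\|f\|_\infty\quad\text{on }Y.\tag{1.3}$$

THEOREM 1.3. *Let $ab$ be an edge. Suppose that $S-\{a\}$, $S-\{b\}$ and $S-\{a,b\}$ are nonempty and connected, with diameters at most $\ell$ and relaxation times at most $\tau$. Then any given function $f$ can be made constant by at most $C\tau\ell\log(2dg)$ steps, where $C$ is absolute.*

*Proof.* We store opposite values at $a$ and $b$, make the other values very small, and then use the stored values to cancel the others exactly.

Assume that $\pi(f)=0$ and $\|f\|_\infty=1$. Throughout, $f$ denotes the current function. Set
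$$p=(2dg)^{-\ell-1},\qquad\varepsilon=\frac1{16dg},\qquad\sigma=\frac{p^3}{2(\ell+1)g^\ell}.$$
The diameter of $\Gamma$ is at most $\ell+1$, so $1/\pi_x\le\sum_{j=0}^{\ell+1}(dg)^j\le1/p$ for all $x$.

*Storing.* Suppose that $|f(x)|\ge s$ and that $y$ is adjacent to $x$. Either $|f(y)|\ge s/(4g)$ already, or this holds after the step which replaces $f$ on $\{x,y\}$ by its weighted average. Following a shortest path to $b$ from a point where $|f|=1$, we obtain $|f(b)|\ge p$. By symmetry, assume that $f(b)\ge p$.

The mean on $S-\{b\}$ is now at most $-p^2$. Apply $M_{S-\{b\}}$ until $f\le-p^2/2$ on that set. The mean on $S-\{a\}$ is then at least $p^3/2$. Apply $M_{S-\{a\}}$ until the sum $\sum_{x\ne a,b}\pi_xf(x)$, initially negative, first becomes nonnegative. Mixing the last step with the identity makes this sum zero. Hence
$$\pi_af(a)+\pi_bf(b)=0,\qquad f(b)\ge p^3/2.$$
Finally, apply $M_{S-\{a,b\}}$ until $|f|\le\sigma\varepsilon^\ell/2$ outside $\{a,b\}$. By (1.3), all this takes $O(\tau\ell\log(2dg))$ steps.

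*Cancelling.* Take a breadth-first spanning tree of $S-\{a\}$ rooted at $b$. Let $|v|\le\ell$ be the depth of $v$, let $v^-$ be its parent, and set $u(v)=\sigma(-\varepsilon)^{|v|}$. We claim the following.

$(*)$ Let $s=\pm1$ and $1\le m\le\ell$. Suppose that $sf(v)/u(v)\ge1$ for $|v|<m$ and that $sf(v)/u(v)\ge-1$ for $|v|=m$. Given any $\gamma_v\in[\frac12,2]$, one step subtracts $s\gamma_vu(v)$ from $f(v)$ for all $1\le|v|\le m$, changes $f(b)$ by at most $\sigma$, and changes nothing else.

To prove this, set $J_{vv^-}=s\sum_z\pi_z\gamma_zu(z)$, where $z$ runs over the vertices of depth at most $m$ in the subtree of $v$. The descendants $i$ levels below $v$ have total weight at most $(dg)^i\pi_v$. Therefore, for $1\le|v|\le m$,
$$\frac12-\frac2{15}\le\frac{J_{vv^-}}{s\pi_vu(v)}\le2+\frac2{15}.$$
The difference $f(v)-f(v^-)$ has the sign of $su(v)$ and modulus at least $3|u(v)|/(4\varepsilon)$. So (1.1) gives $0\le c_{vv^-}\le4\varepsilon\pi_v$, and the conductances at any $x$ sum to at most $4\varepsilon dg\pi_x<\pi_x$. The change at $b$ is at most $3dg\varepsilon\sigma<\sigma$. This proves $(*)$.

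Let $F$ be the step whose only conductance is $c_{ab}=\min(\pi_a,\pi_b)$. It multiplies functions of mean zero on $\{a,b\}$ by $-\rho$, where $\rho=\min(\pi_a,\pi_b)/\max(\pi_a,\pi_b)\ge1/g$.

For $j=0,\ldots,\ell-1$, perform the following round: apply $(*)$ with
$$m=j+1,\qquad s=(-1)^j,\qquad\gamma_v=1+sf(v)/u(v),$$
and then apply $F$. By induction, after $j$ rounds we have $f(v)=(-1)^ju(v)$ for $1\le|v|\le j$, and deeper values are untouched. Since $F$ does not increase the maximum norm, we also have
$$(-1)^jf(b)\ge g^{-\ell}p^3/2-j\sigma\ge\sigma.$$
These facts give the hypotheses of $(*)$ in the next round, with $\gamma_v=2$ for $|v|\le j$ and $\gamma_v\in[\frac12,\frac32]$ for $|v|=j+1$.

After $\ell$ rounds, apply $(*)$ with $m=\ell$, $s=(-1)^\ell$ and $\gamma_v=1$. Now $f$ vanishes outside $\{a,b\}$. Its mean is zero, so averaging on $\{a,b\}$ gives $f=0$. $\square$

To flatten several functions, we flatten the first, then the image of the second, and so on. Constants stay constant.

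THEOREM 1.4. *If $\Gamma$ is the Cartesian product of two connected graphs with at least two vertices each, then $T(\pi)$ is bounded in terms of $|S|$ and $g$.*

*Proof.* Choose a vertex $u$ whose removal leaves the first factor connected, and an edge $vv'$ of the second factor. Set $a=(u,v)$ and $b=(u,v')$. The states with first coordinate different from $u$ form a connected set, and every other state has a neighbour in it. Thus Theorem 1.3 applies, with parameters bounded in terms of $|S|$ and $g$. Apply it to a basis of the functions on $S$. $\square$

Now let $\Delta_1=(S)\succ\Delta_2\succ\cdots\succ\Delta_{t+1}$ be nested partitions ending with the singletons. For every $l\le t$ and $K\in\Delta_l$, suppose that

(P1) $K$ contains at least two classes of $\Delta_{l+1}$;

(P2) each state of $K$ has a neighbour in each of these classes other than its own.

Condition (P2) corresponds to (C3) in [16]. Let $\tau^*$ be the maximum of $\tau(K)$ over all these classes $K$.

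THEOREM 1.5. (i) *For every connected $\Gamma$ with at least two vertices, $\tau(S)\le2d\,T(\pi)^2$.*

(ii) *Under* (P1) *and* (P2), *with an absolute constant $C$,*
$$\sqrt{\tau^*/(2d)}\le\max_KT(\pi(\cdot\mid K))\le C\,d^2g\,t^3\tau^*\log(2dg).$$
*In particular, $T(\pi)$ satisfies this upper bound and is finite.*

*Proof.* (i) Run an exact product of $T$ steps from $X_0\sim\pi$. Then $X_T$ is independent of $X_0$. Since $c_{xy}\le\min(\pi_x,\pi_y)$,
$$2\operatorname{Var}_\pi f=\mathbb E(f(X_T)-f(X_0))^2\le T\sum_{i=1}^T\mathbb E(f(X_i)-f(X_{i-1}))^2\le2T^2\mathcal E_S(f).$$

(ii) The lower bound follows from (i). By (P2), a class of $\Delta_l$ has diameter at most $t+1-l$. The classes of $\Delta_t$ are cliques, so one step averages on them.

Let $K\in\Delta_l$ with $l<t$. Let $a$ minimize $\pi$ on $K$, and let $b$ be a neighbour of $a$ in the same class of $\Delta_{l+1}$. Let $X$ be $\{a\}$, $\{b\}$ or $\{a,b\}$. Passing through another class of $\Delta_{l+1}$ shows that $K-X$ has diameter at most $\ell=t+1$.

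Extend a function $f$ from $K-X$ to $K$ by one of its values. This adds at most $2d$ edges. Each has weight at most $g\pi_a$, and the squared difference across it is at most $\ell\,\mathcal E_{K-X}(f)/\pi_a$. Hence
$$\tau(K-X)\le(1+2dg\ell)\tau^*.$$

The class $K$ has at most $d+1$ subclasses. Apply Theorem 1.3 to their indicators, simultaneously for all $K\in\Delta_l$. This gives $B_l\in G_{\Delta_l,\Delta_{l+1}}$ as a product of $O(d^2gt^2\tau^*\log(2dg))$ steps. Now use (1.2), on $S$ or on any class. $\square$

## 2. AN EXACT HYBRID CHAIN OF LINEAR LENGTH

Let $H$ be a graph on the sites $1,\ldots,n$, with degrees at most $D$, where $D\ge2$. For $x\in\{0,1,\ldots,h\}^n$, $h\ge1$, set
$$\pi_x\propto\prod_vw_v(x_v)\prod_{uv\in H}w_{uv}(x_u,x_v),\qquad w_v\in[w_0,1],\quad w_{uv}\in\{0\}\cup[w_0,1],$$
where $w_0>0$. Let $S$ be the support of $\pi$. Two states are adjacent in $\Gamma$ if they differ at one site.

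A *pinning* $\xi$ assigns spins to some sites so that no edge between assigned sites has weight zero. The other sites are *free*. Let $S^\xi$ be the set of states extending $\xi$, let $\pi^\xi=\pi(\cdot\mid S^\xi)$, and let $\pi^\xi_u$ be its marginal at $u$. For every pinning $\xi$ we assume that

(S1) $S^\xi$ is nonempty;

(S2) $S^\xi$ is connected;

(S3) if the pinning $\xi'$ extends $\xi$ by one site $v$, then
$$\sum_{u:\ \operatorname{dist}_H(u,v)\ge R}\|\pi_u^{\xi'}-\pi_u^\xi\|_1\le L\exp(-R/L),\quad\forall R\ge1.$$

Conditions (S1) and (S2) are automatic for positive weights. Condition (S3) is the decay of total influence studied in [6]; see Section 3 for examples. In this section, constants depend only on $D,h,w_0,L$ and on any displayed argument.

For a set $\Lambda$ of free sites, a *$\Lambda$-fibre* is a class of states which agree outside $\Lambda$. Let $E_\Lambda$ denote averaging on these fibres. We use three elementary facts.

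(F1) If $|\Lambda|\le m$, the size of a fibre and the ratios of its weights are at most $C(m)$.

(F2) If the pinning $\xi'$ extends $\xi$ by at most $m$ sites, then $\pi^\xi(S^{\xi'})\ge1/C(m)$. To see this, condition on all free spins at distance at least $2$ from the new sites, and use (S1) and (F1).

(F3) If $|\Lambda|\le m$, then $(I-E_\Lambda)F$ is produced by a flow of load at most $C(m)\|F\|_\infty$. Take the unique such flow on a spanning tree of each fibre, and use (F1).

For $\nu=\pi^\xi$ and $\nu(\varphi)=0$, let $N_\nu(\varphi)$ be the least load of a flow on $S^\xi$ producing $\varphi$. By (S2), this is a norm. The next proof reveals a sphere in random order, a device taken from [7] and [6].

THEOREM 2.1. *Assume* (S1)–(S3). *Let $\nu=\pi^\xi$, and let $F$ depend only on the spins in a set $A$ of free sites. Let $W$ be a nonempty set of free sites at distance at least $R\ge1$ from $A$. Then $\varphi=\nu(F\mid x_W)-\nu(F)$ satisfies*
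$$\|\varphi\|_\infty+N_\nu(\varphi)\le C|A|\,\|F\|_\infty\exp(-R/L)(1+\log|W|).$$

*Proof.* Let $\kappa$ be the least number such that $N_{\nu'}(\psi)\le\kappa\|\psi\|_\infty$ for all pinned measures $\nu'$ and all mean-zero functions $\psi$ of one spin. It is finite because the system is finite.

Let $\nu'$ be obtained from $\nu$ by pinning part of $W$. For a remaining site $u\in W$, set
$$o(\nu',u)=\max_c|\nu'(F\mid x_u=c)-\nu'(F)|,$$
where $c$ runs over the possible values. Bayes' formula and (F2) give
$$o(\nu',u)\le C\|F\|_\infty\sum_\alpha\nu'(x_A=\alpha)\,\|\nu'_u(\cdot\mid x_A=\alpha)-\nu'_u\|_1.$$
Pinning the sites of $A$ one at a time and using (S3), we obtain
$$\sum_uo(\nu',u)\le\delta:=C|A|\,\|F\|_\infty\exp(-R/L).\tag{2.1}$$

Order $W$ as $u_1,u_2,\ldots$, and write $\varphi$ as the sum of the martingale differences obtained by revealing these spins. Let $\nu_{j,x}$ be $\nu$ pinned to agree with $x$ at $u_1,\ldots,u_{j-1}$. Under $\nu_{j,x}$, the $j$th difference is a mean-zero function of one spin, with maximum modulus $o(\nu_{j,x},u_j)$. Hence $|\varphi(x)|\le\sum_jo(\nu_{j,x},u_j)$, and $\varphi$ is produced by a flow whose load at $x$ is at most $\kappa$ times this sum.

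Average these flows over all orders. For fixed $x$ and given $u_1,\ldots,u_{j-1}$, the site $u_j$ is uniform among $|W|-j+1$ sites. By (2.1),
$$\|\varphi\|_\infty\le\delta(1+\log|W|),\qquad N_\nu(\varphi)\le\kappa\delta(1+\log|W|).\tag{2.2}$$

It remains to bound $\kappa$. Let $\psi$ be a mean-zero function of $x_v$ under any pinned measure $\nu$. Let $\Lambda$ and $W$ be the free sites at distance less than $r$ and exactly $r$ from $v$. Then $|W|\le D^r$, and the Markov property gives
$$\psi=(I-E_\Lambda)\psi+\nu(\psi\mid x_W).$$
The last term vanishes if $W$ is empty. By (F3) and (2.2),
$$\kappa\le C(r)+\kappa\,Cr\exp(-r/L).$$
Choose $r$ so that the last coefficient of $\kappa$ is at most $\frac12$. Then $\kappa\le2C(r)$. $\square$

THEOREM 2.2. *Assume* (S1)–(S3). *For every sufficiently large constant $R$, the following holds. Let $\xi$ be a pinning and $k$ a free site. Suppose that some site $v$ with $\operatorname{dist}_H(k,v)\ge R+2$ is free together with all its neighbours. Then a product of at most $C(R)$ steps on $S^\xi$ maps every function of $x_k$ to a constant.*

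*Proof.* Call two values at $k$ *linked* if they occur in adjacent states of $S^\xi$. By (S2), we can list the possible values as $c_1,c_2,\ldots$ so that each value after the first is linked to an earlier one. Set
$$S_i=\{x\in S^\xi\mid x_k\in\{c_1,\ldots,c_i\}\}.$$
It suffices, for $i=2,3,\ldots$ in turn, to flatten $f=1[x_k=c_i]$ by steps on $S_i$. Fix $i$, and set $\mu=\pi(\cdot\mid S_i)$.

Choose an earlier value $c$ linked to $c_i$, and an assignment $\eta$ to the free neighbours of $k$ which is compatible with $\xi$ and with both values. Let $Y\subseteq S_i$ consist of the states with pattern $\eta$ and $x_k=c_i$. For $y\in Y$, let $y'$ be obtained by changing the spin at $k$ to $c$. The map $y\mapsto y'$ preserves adjacency. Moreover, $\mu_{y'}=\lambda\mu_y$, where $\lambda$ does not depend on $y$ and $1/C\le\lambda\le C$. The measure $\nu=\pi(\cdot\mid Y)$ is a pinned measure.

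*Marking.* Let $\chi(y)\in\{0,\ldots,h\}$ be the sum of the spins of $y$ modulo $h+1$. Adjacent states have different values of $\chi$. Set $\theta=\min(1,\lambda)/h$, and apply the step with conductances $c_{yy'}=\theta\chi(y)\mu_y$. The new function satisfies
$$f_1(y)=1-\theta\chi(y),\qquad f_1(y')=\theta\chi(y)/\lambda.$$
So, for each edge $yz$ in $Y$, the differences $f_1(y)-f_1(z)$ and $f_1(y')-f_1(z')$ have opposite signs and moduli at least $1/C$.

*Transport.* Let a flow $J$ on $Y$ produce $\psi$. Place each $J_{yz}$ on $yz$ or on $y'z'$, choosing the edge where the difference of $f_1$ has the sign of $J_{yz}$. There is a constant $\varepsilon_0>0$, independent of $R$, such that (1.1) defines a step whenever $J$ has load at most $\varepsilon_0$. This step decreases
$$\mu_yf_1(y)+\mu_{y'}f_1(y')\quad\text{by}\quad\mu_y\psi(y),\quad\forall y\in Y,\tag{2.3}$$
and leaves the values at all other states unchanged.

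We now choose $\psi$. For $R\ge3$, let $\Lambda_R$ and $W_R$ be the free sites at distance less than $R$ and exactly $R$ from $k$. For $m\in[0,1]$, set
$$\psi_R^m=\frac{\mu(f\mid x_{W_R})-m}{\mu(Y\mid x_{W_R})}.$$
No site of $W_R$ is adjacent to $k$ or to a neighbour of $k$. Hence, by (F2), the denominator is at least $1/C$. For every function $F$ of the spins outside $\Lambda_R$, the Markov property gives
$$\mu(1_Y\psi_R^mF)=\mu((f-m)F).$$
Comparing this identity for the radii $3$ and $R$, and also taking $F=1$, we get
$$\psi_R^m=\nu(\psi_3^m\mid x_{W_R}),\qquad\nu(\psi_R^m)=\frac{\mu(f)-m}{\mu(Y)}.$$
The function $\psi_3^m$ is bounded and depends on at most $D^3$ spins. For $R\ge4$, Theorem 2.1 therefore gives
$$\|\psi_R^m-\nu(\psi_R^m)\|_\infty+N_\nu(\psi_R^m-\nu(\psi_R^m))\le CR\exp(-R/L).\tag{2.4}$$

Take $\psi=\psi_R^{\mu(f)}$, which has $\nu$-mean zero. Take $R$ so large that the right side of (2.4) is at most $\varepsilon_0$, and perform the transport step. The states $y$ and $y'$ lie in the same $\Lambda_R$-fibre of $S_i$, so marking did not change the means on these fibres. By (2.3), each such mean now equals
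$$\mu(f\mid x_{W_R})-\mu(Y\mid x_{W_R})\,\psi=\mu(f).$$

*Averaging.* Each $\Lambda_R$-fibre of $S_i$ is connected and has at least two states. Indeed, its parts with a given value at $k$ are nonempty and connected by (S1) and (S2). Parts with linked values are joined by an edge, by (S1) and $R\ge3$.

Let $U$ consist of $v$ and its neighbours. The $U$-fibres are connected by (S2), and by (S1) they contain every spin value at $v$. The sets $U$ and $\Lambda_R$ are disjoint and no edge of $H$ joins them. Thus each $(\Lambda_R\cup U)$-fibre of $S_i$ is a Cartesian product as in Theorem 1.4. By that theorem and (F1), at most $C(R)$ steps average exactly on all these fibres. Each is a union of $\Lambda_R$-fibres, so the result is the constant $\mu(f)$. $\square$

We can now prove our main result.

THEOREM 2.3. *Assume* (S1)–(S3). *There are constants $C$ and $n_0$, depending only on $D,h,w_0,L$, such that for $n\ge n_0$ there are single-site Metropolis-Hastings matrices $P_1,\ldots,P_T$, each reversible for $\pi$, with*
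$$P_1P_2\cdots P_T=e'\pi,\qquad T\le Cn.$$
*If all weights are positive, this holds for every $n$.*

*Proof.* Fix $R$ as in Theorem 2.2. Since the degrees are bounded, for $n\ge n_0$ there are sites $v_1,v_2$ at distance at least $2R+4$. Number the sites so that $v_1$, $v_2$ and their neighbours come last, after $n'$ other sites. For $k\le n'+1$, let $\Delta_k$ classify the states by $(x_1,\ldots,x_{k-1})$. Let $\Delta_{n'+2}$ consist of singletons.

For $k\le n'$, one of $v_1,v_2$ is at distance at least $R+2$ from $k$. Apply Theorem 2.2 simultaneously on all classes of $\Delta_k$, padding with identity matrices. This gives $B_k\in G_{\Delta_k,\Delta_{k+1}}$ as a product of boundedly many steps.

The classes of $\Delta_{n'+1}$ are Cartesian products of the fibres around $v_1$ and $v_2$. So Theorem 1.4 gives $B_{n'+1}$, and (1.2) finishes the proof. For positive weights and $2\le n<n_0$, apply Theorem 1.4 to $S$ itself. For $n=1$, one step suffices. $\square$

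*Remark* 2.4. (a) The order $n$ is optimal. By (F2), two independent samples from $\pi$ differ at $n/C$ sites or more on average, so $T(\pi)\ge n/C$.

(b) No homogeneous reversible single-site chain can do the same. For any step $P$, some site changes with stationary probability at most $1/n$. The indicator of a value at that site has variance at least $1/C$. Hence $P$ has an eigenvalue at least $1-C/n$ on the mean-zero functions, and, for $n>C$,
$$\max_x\|P^m(x,\cdot)-\pi\|_1\ge(1-C/n)^m,\quad\forall m\ge0.$$
If the site is chosen uniformly and updated by a local rule, even total variation error $1/(2\mathrm e)$ requires $\Omega(n\log n)$ steps ([11, Theorem 1.1]).

(c) If $\xi'$ extends $\xi$ by one site $k$, then $\pi^\xi$ and $\pi^{\xi'}$ have a coupling with at most $C$ disagreements *with probability one*. Coupling independence (see [5] and [6]) bounds only the expected number. To obtain the coupling, average directly on the $\Lambda_R$-fibres in the last part of the proof of Theorem 2.2, so that $v$ is not needed. The resulting product preserves $\pi^\xi$ and changes at most $C$ spins. If it takes $X\sim\pi^\xi$ to $X'$, then $X'_k$ is independent of $X$. Now condition on $X'_k$.

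The proposals in Theorem 2.3 can depend on distant spins. On lattices they are nevertheless cheap to simulate. We count real arithmetic operations, comparisons, memory accesses and uniform random numbers at unit cost.

THEOREM 2.5. *In Theorem* 2.3, *suppose also that every ball of radius $r\ge1$ in $H$ has at most $Lr^L$ sites. Then the steps can be chosen so that, after linear-time initialization, each is simulated exactly in bounded expected time.*

*Proof.* We keep the sum of the spins up to date. Every step except transport is then computed from boundedly many spins and weights, by the finite procedures above. We replace the transport step by a mixture. By linearity, it suffices to generate a random flow on $Y$, independently of the current free spins, such that

- its load is always at most $\varepsilon_0$;
- its expectation produces $\psi$;
- its values at a given state can be computed in bounded expected time.

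We adapt the recursion of Anand and Jerrum [2].

*A branching process.* Fix a large constant $r$ and set $s=\lceil Lr^L\rceil$. Let $\nu$ be a pinned measure, and let $F$ depend on the spins in a nonempty set $A$ of free sites. Let $v=\min A$. Let $\Lambda$ and $W$ be the free sites outside $A-\{v\}$ at distance less than $r$ and exactly $r$ from $v$.

Apply Theorem 2.1 with $A-\{v\}$ pinned. It shows that the law of $x_v$, given the spins outside $\Lambda$, varies by at most $Cr\exp(-r/L)$ with $x_W$. For large $r$, we can therefore write this law as
$$\Big(1-\frac1{2s}\Big)p^0+\frac1{2s}\,p^1,$$
where $p^0$ depends only on $x_{A-\{v\}}$. Namely, $p^0$ is the normalized pointwise minimum over $x_W$. Both $p^0$ and $p^1$ are computed from the spins within distance $r+1$ of $v$.

Draw a bit $\omega$ with mean $1/(2s)$ and a uniform number $U$. Define $F'$ by substituting the $U$-quantile of $p^\omega$ for $x_v$ in $F$. Then $\mathbb EF'=E_\Lambda F$ and $\|F'\|_\infty\le\|F\|_\infty$. The function $F'$ depends on $A'=A-\{v\}$ if $\omega=0$, and on $A'=(A-\{v\})\cup W$ if $\omega=1$.

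Iterate this to obtain $(A_j,F_j,\Lambda_j)$, until the time $\zeta$ when $A_j$ is empty. Evaluating $F_j$ at one state takes time polynomial in $j$. If $|A_0|\le a$, then
$$|A_j|\le Z_j:=a-j+s(\omega_1+\cdots+\omega_j)\quad\text{for }j\le\zeta.$$
The walk $Z$ has drift $-\frac12$. Its first zero $\bar\zeta\ge\zeta$ has an exponential tail, and $\mathbb E\bar\zeta=2a$ by Wald's identity. The function $F_\zeta$ is constant. Telescoping and taking $\nu$-means give
$$\mathbb EF_\zeta=\nu(F_0),\qquad F_0-\nu(F_0)=\mathbb E\sum_{j<\zeta}(I-E_{\Lambda_j})F_j.\tag{2.5}$$

*The random flow.* First run this process under $\pi^\xi$ with $F_0=x_k$. Applying (2.5) to the functions of $x_k$ shows that the terminal value has law $\pi_k^\xi$. Repeat until this value lies in $\{c_1,\ldots,c_i\}$, and let $\hat m$ indicate that it equals $c_i$. Then $\mathbb E\hat m=\mu(f)$, and the expected cost is bounded by (F2).

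Next take $\nu=\pi(\cdot\mid Y)$, $a=\lceil LR^L\rceil$ and
$$F_0=\psi_R^{\hat m}-\min\psi_R^{\hat m}.$$
This function is computed locally, and (2.4) bounds its norm. The expectation over $\hat m$ of $F_0-\nu(F_0)$ is $\psi$. Let $J_j$ be the flow from (F3) which produces the $j$th term of (2.5), with $J_j=0$ for $j\ge\zeta$.

Choose a word $(\omega_1,\ldots,\omega_j)$, $j\ge0$, with probability
$$\frac1{2a}\Pr(\omega_1,\ldots,\omega_j)\,1[j<\bar\zeta].$$
These probabilities sum to one, and the length has an exponential tail. The word can be sampled in time polynomial in its length: compute $\Pr(Z_j=z,\ j<\bar\zeta)$ recursively, sample the length by sequential inversion, and then sample the path backwards.

Run the process with these bits and fresh uniform numbers, and output $2aJ_j$. By (2.5), its expectation produces $\psi$. Its load is at most $CR^{L+1}\exp(-R/L)$, which is at most $\varepsilon_0$ for large $R$. Its values at a state require $F_j$ only on one $\Lambda_j$-fibre, so the expected cost is bounded. $\square$

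This simulation uses the one-spin sampler of [2] as a subroutine. It shows that the chain can be run, and it does not improve the running time of existing perfect samplers.

## 3. SPECIAL CASES

We begin with the two spaces treated in [16], and their partitions by initial coordinates. These satisfy (P1) and (P2). On $\mathbb S_n$, with transpositions as moves, Theorem 1.5 gives
$$T(\pi)\le Cn^7g\,\tau^*\log(2ng)$$
for every positive $\pi$, including every Mallows model. On $\{0,1,\ldots,h\}^n$, with single-site moves, it gives
$$T(\pi)\le Ch^2n^5g\,\tau^*\log(2nhg).$$
Suppose that $g$ and $h$ are polynomial in $n$. Then all classes admit exact products of polynomial length if and only if their Metropolis chains have polynomial relaxation times. These are existence statements; we do not claim that the proposals can be computed quickly.

Next we apply Theorem 2.3. The Ising model with couplings $a_{uv}$ is
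$$\pi_x\propto\exp\Big(\sum_{uv\in H}a_{uv}x_ux_v\Big),\quad x\in\{-1,1\}^n.$$
The parameter $\beta$ of [16] corresponds to $a_{uv}=\beta/2$.

THEOREM 3.1. *With the parameters fixed and $n\to\infty$, we have $T(\pi)=\Theta(n)$ for*

(i) *the Ising model on any $n$-site subset of $\mathbb Z^m$, $m\ge2$, with a constant coupling whose modulus is below the critical value;*

(ii) *the hard-core model on graphs of degree at most $D$, $D\ge3$, with activity $0<\lambda<\lambda_c(D)=(D-1)^{D-1}/(D-2)^D$;*

(iii) *uniform proper $q$-colourings of graphs of degree at most $D$, $D\ge3$, with $q\ge11D/6$.*

*In case* (i), *each step can be simulated in bounded expected time.*

*Proof.* (i) Reversing the spins on one sublattice, we may assume that the coupling is nonnegative. By [9, Corollary 1.3], the covariance of two spins under any pinning is at most their correlation with free boundary and no field. The covariance is nonnegative by the FKG inequality. The correlation decays exponentially, uniformly in the domain, by Griffiths' inequality and [1]. With (F2) and polynomial growth, this gives (S3). Theorems 2.3 and 2.5 apply.

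(ii), (iii) Conditions (S1) and (S2) are standard for independent sets and for colourings with $q\ge D+2$. Both models are coupling independent: the measures under two assignments differing at one site can be coupled with at most $C_0$ expected disagreements (see [5] for (ii) and [6, Section 5] for (iii)). By [6, Theorem 12], the total influence at distance $R$ is then at most $2C_0\,2^{-\lceil R/(2C_0)\rceil}$. Summation gives (S3).

The lower bounds are Remark 2.4(a). $\square$

*Remark* 3.2. The thresholds in (ii), and in (i) for $m=2$, cannot be raised. For the Ising model of [16] on the square grid, we have $T(\pi)=\Theta(n)$ when $|\beta|<\log(1+\sqrt2)$. When $|\beta|>\log(1+\sqrt2)$, the relaxation time is $\exp(\Omega(\sqrt n))$ by [4], and Theorem 1.5(i) gives $T(\pi)\ge\exp(\Omega(\sqrt n))$. For $\lambda>\lambda_c(D)$, the exponentially slow mixing proved in [14] likewise gives $T(\pi)\ge\exp(\Omega(n))$ on typical $D$-regular bipartite graphs. No such transition occurs if the factors need not preserve $\pi$, since $n$ factors then always suffice.

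The constants in Theorem 2.3 are large. For weak couplings there is a short explicit product, based on the classical high-temperature expansion in products of spins.

THEOREM 3.3. *For an Ising model with $\sum_v|a_{uv}|\le\frac18$ for all $u$, we have $T(\pi)\le3n$. If the degrees are bounded, each of the $3n$ steps can be simulated in bounded expected time.*

*Proof.* Fix $x_1,\ldots,x_{k-1}$, and let $\mu$ be the conditional law. By (1.2), it suffices to flatten $x_k$ in three steps.

Write $x_A=\prod_{v\in A}x_v$ and $E_i=E_{\{i\}}$. Let $x^i$ be $x$ with spin $i$ reversed. For a free site $i$, expand
$$E_ix_i=\tanh\Big(\sum_va_{iv}x_v\Big)=\sum_Bb_{iB}x_B,$$
where $B$ runs over the sets of free neighbours of $i$. The sum of the moduli of the coefficients is a submultiplicative norm. So the power series of $\tanh$ gives $\sum_B|b_{iB}|\le\tan\frac18<\frac17$. In particular, $F=E_kx_k$ satisfies $|F|\le\frac17$. For $i=\min A$, we have
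$$x_A=(I-E_i)x_A+\sum_Bb_{iB}\,x_{(A-\{i\})\triangle B}.$$

Consider paths $\gamma$ of nonempty sets which start at $\{k\}$ and make at least one move $A\to(A-\{i\})\triangle B$, where $i=\min A$. Let $b(\gamma)$ be the product of the coefficients $b_{iB}$ along $\gamma$, and let $A(\gamma)$ be its last set. Subtracting means and iterating, we obtain
$$F-\mu(F)=\sum_\gamma b(\gamma)\,(I-E_{\min A(\gamma)})\,x_{A(\gamma)},\tag{3.1}$$
because the remainder after $j$ iterations is $O(7^{-j})$. The function $(I-E_i)x_A$ is produced by the flow
$$J^A_{x,x^i}=2x_A\frac{\mu_x\mu_{x^i}}{\mu_x+\mu_{x^i}}.$$

The first step resamples $x_k$ if $\prod_{v>k}x_v=-1$, and otherwise does nothing. The new function $f_1$ equals $F$ in the first case and $x_k$ in the second, and $E_kf_1=F$. The edges in a direction $i>k$ come in pairs which differ in $x_k$. On each pair, the differences of $f_1$ have opposite signs and moduli at least $\frac67$.

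The second step is a mixture. Choose $j\ge1$ with probability $6\cdot7^{-j}$. Make $j$ moves from $\{k\}$, choosing $B$ with probability $7|b_{iB}|$ at each move. Do nothing if no $B$ is chosen or if the set becomes empty. Each path $\gamma$ is thus selected with probability $6|b(\gamma)|$.

Let $A=A(\gamma)$ and $i=\min A$. If $i=k$, do nothing. Otherwise, take the flow $\operatorname{sgn}(b(\gamma))J^A/6$. Add its values on each pair of edges, and place the sum on the edge where the difference of $f_1$ has the same sign. At an endpoint $x$ of that edge, the conductance (1.1) is at most
$$\frac76\cdot\frac16\cdot2(\mu_x+\mu_{x^k})\le\frac76\cdot\frac16\cdot\frac{14}3\,\mu_x<\mu_x.$$
Each state lies on at most one such edge, so this defines a step.

Let $f_2$ be the image of $f_1$ under the mixture. Moving a flow between paired edges does not change its effect on $E_kf_1$, and $E_k$ annihilates the terms of (3.1) with $i=k$. Hence
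$$E_kf_2=F-E_k(F-\mu(F))=\mu(F).$$
The third step is $E_k$.

Finally, $j$ has an exponential tail, the coefficients are computed locally, and the parities can be kept up to date. This gives the time bound. $\square$

On the planar grid, Theorem 3.3 covers $|\beta|\le\frac1{16}$, and hence the examples with $\beta=\frac1{64}$ in [16].

| Grid | Steps in [16] | $\ell^1$ error bound in [16] | Steps here | Error here |
|---|---|---|---|---|
| $10\times10$ | 5000 | $0.235\ldots$ | 300 | 0 |
| $20\times10$ | 400000 | $0.060\ldots$ | 600 | 0 |

Theorem 2.3 and Remark 2.4(b) confirm, for the systems of Section 2, Păun's belief that giving up homogeneity yields faster Metropolis-Hastings algorithms. They concern the proposals constructed here, and say nothing about the particular proposals of [16]. We do not know whether the bound on $T(\pi)$ in Theorem 1.5 remains polynomial when $\tau^*$ is replaced by $\tau(S)$.

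## REFERENCES

[1] M. Aizenman, D.J. Barsky, and R. Fernández, *The phase transition in a general class of Ising-type models is sharp.* J. Stat. Phys. **47** (1987), 343–374.

[2] K. Anand and M. Jerrum, *Perfect sampling in infinite spin systems via strong spatial mixing.* SIAM J. Comput. **51** (2022), 1280–1295.

[3] O. Angel and A.E. Holroyd, *Perfect shuffling by lazy swaps.* Electron. Commun. Probab. **23** (2018).

[4] F. Cesi, G. Guadagni, F. Martinelli, and R.H. Schonmann, *On the two-dimensional stochastic Ising model in the phase coexistence region near the critical point.* J. Stat. Phys. **85** (1996), 55–102.

[5] X. Chen and W. Feng, *Rapid mixing via coupling independence for spin systems with unbounded degree.* arXiv:2407.04672.

[6] X. Chen, W. Feng, H. Guo, X. Zhang, and Z. Zou, *Deterministic counting from coupling independence.* arXiv:2410.23225.

[7] Z. Chen, K. Liu, N. Mani, and A. Moitra, *Strong spatial mixing for colorings on trees and its algorithmic applications.* Proc. 64th IEEE FOCS, 2023.

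[8] Z. Chen, K. Liu, and E. Vigoda, *Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion.* arXiv:2011.02075.

[9] J. Ding, J. Song, and R. Sun, *A new correlation inequality for Ising models with external fields.* arXiv:2107.09243.

[10] W. Feng, H. Guo, and Y. Yin, *Perfect sampling from spatial mixing.* Random Structures Algorithms **61** (2022), 678–709.

[11] T.P. Hayes and A. Sinclair, *A general lower bound for mixing of single-site dynamics on graphs.* Ann. Appl. Probab. **17** (2007), 931–952.

[12] J.M. Hendrickx, G. Shi, and K.H. Johansson, *Finite-time consensus using stochastic matrices with positive diagonals.* arXiv:1302.6668.

[13] H. Liu, C. Wang, Y. Yin, and C. Zhou, *Exact local sampling from coupling independence.* arXiv:2612.31093.

[14] E. Mossel, D. Weitz, and N. Wormald, *On the hardness of sampling independent sets beyond the tree threshold.* Probab. Theory Related Fields **143** (2009), 401–439.

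[15] S. Olesker-Taylor and L. Zanetti, *Geometric bounds on the fastest mixing Markov chain.* arXiv:2111.05816.

[16] U. Păun, *A hybrid Metropolis-Hastings chain.* Rev. Roumaine Math. Pures Appl. **56** (2011), 207–228.

[17] U. Păun, *$G$ method in action: Fast exact sampling from set of permutations of order $n$ according to Mallows model through Cayley metric.* Braz. J. Probab. Stat. **31** (2017), 338–352.

[18] U. Păun, *$G$ method and finite-time consensus.* arXiv:2510.17542.

[19] J.G. Propp and D.B. Wilson, *Exact sampling with coupled Markov chains and applications to statistical mechanics.* Random Structures Algorithms **9** (1996), 223–252.
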